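\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}

\title{Sharp Polynomial Covering Number Bounds for\\
Translation Invariant Kernels with an Approximate Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the polynomial bounds on the sup-norm log-covering numbers of translation invariant kernels on a ball in $\R^d$. We assume that the spectral measure has an approximate continuous linear symmetry and that the associated Gaussian field is continuous. This covers all H\"older continuous mixtures of Gaussian kernels with arbitrary covariance matrices and, for $d\ge2$, all H\"older continuous isotropic kernels. For $0<p<2$, the best constant in a bound of order $\eps^{-p}$ is given by a variational problem in which the spectrum is covered by weighted convex bodies, up to factors depending only on $d$, $p$, and the symmetry constants. The same problem determines the logarithmic factors in polynomial rates and, for temperate spectra, the small ball probabilities at all radii.
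\end{abstract}

\section{Introduction}

The statistical analysis of a kernel method usually requires a bound on the size of the unit ball of its reproducing kernel Hilbert space (RKHS), see e.g.\ \cite{SC}. Since the kernel is tuned to the data, one also needs to know how this bound changes with the kernel. We study this question for continuous translation invariant kernels
\[
k(x,x')=\int_{\R^d}e^{i\ip{x-x'}{\xi}}\,d\rho(\xi),
\]
where the spectral measure $\rho\ne0$ is finite and even. Let $X:=B_2^d$ be the closed Euclidean unit ball. We write $\cH(\eps)$ for the logarithm of the least number of balls of radius $\eps$ in $\ell_\infty(X)$ that cover the unit ball of the RKHS of $k$ on $X$. Oracle inequalities such as \cite[Theorem~7.23]{SC} can be applied with the constant
\[
K_p:=\sup_{\eps>0}\eps^p\,\cH(\eps),\qquad 0<p<2 .
\]

Building on K\"uhn \cite{Ku}, Steinwart and Fischer \cite{SF} gave explicit upper bounds on $K_p$ for Gaussian kernels. They treat the bandwidths by cutting the domain into pieces on which the kernel has unit width. This produces the factor $\sigma_1\cdots\sigma_d$ for large bandwidths $\sigma_1,\dots,\sigma_d$, and they point out that the argument applies to every bounded translation invariant kernel, see \cite[Theorem~2.4]{SF}. A general kernel, however, contains many bandwidths in many directions at once, and each of them calls for a different decomposition of the domain. This raises the question of how the decompositions should be combined, and whether the best combination gives the true covering numbers.

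In $L_2$, covering numbers are governed by the eigenvalues of the kernel. Eigenvalues also give bounds in the supremum norm, see \cite{Tak}, but there the shape of the spectrum matters as well. The best known example is the tensor product of Laplace kernels, for which the question amounts to the small ball problem for the Brownian sheet. It was solved for $d=2$ by Talagrand \cite{Tal}. For $d\ge3$, the upper bound of \cite{DKLL} was matched only recently by Bilyk, Neumayer, and Ullrich \cite{BNU}, who also treat tensor products of Mat\'ern kernels. Sharp results for particular smooth spectra on the line can be found in \cite{AILZ}. Mourtada \cite{Mo} characterizes the small ball probabilities of arbitrary Gaussian processes by covering numbers and local Gaussian widths of the convex hull of the index set. For a given kernel, these quantities remain to be computed.

The goal of this work is a two-sided formula in terms of $\rho$ alone. Apart from continuity of the associated Gaussian field, we only assume that $\rho$ is approximately preserved by one continuous family of linear maps, for example by contractions $\xi\mapsto u\xi$ or by rotations. In the first case the distribution of directions is arbitrary, and in the second case the distribution of radii is. No product structure is needed, and $\rho$ may be singular. We show that the decomposition method, combined with finite rank truncation, is optimal for all these kernels, provided that each frequency may be shared among many decompositions. This determines $K_p$ up to constants, and it decides when $\cH(\eps)$ has the order $\eps^{-p}\log^b(1/\eps)$. Our constants are not explicit in $d$ and $p$, and we do not address the purely logarithmic rates of analytic kernels.

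Section~\ref{sec:results} states the results, compares them with earlier work, and evaluates the formula for three families of kernels. The proofs are collected in Section~\ref{sec:proofs}.

\section{Main Results}\label{sec:results}

We first present the general theorems and then turn to examples. Throughout, $G$ denotes the centered Gaussian field with covariance $k$, and \emph{we assume that $G$ has continuous sample paths}. This holds whenever $k$ is H\"older continuous. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The volume of $E\subseteq\R^d$ is denoted by $|E|$.

\subsection{Kernels with an Approximate Symmetry}

Our assumption on the kernel is the following.

\begin{itemize}
\item[(S)] There are $C_0\ge1$, $\gamma\in(0,1/2]$, and a random invertible $d\times d$ matrix $U$ with $\|U^{-1}\|\le C_0$ such that, for all Borel sets $B\subseteq\R^d$ and all $x,\xi\in\R^d$,
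\[
\EE\,\rho(U^{-1}B)\le C_0\,\rho(B)
\qquad\text{and}\qquad
\bigl|\EE\,e^{i\ip{x}{U\xi}}\bigr|\le C_0\,|\ip{x}{\xi}|^{-\gamma}.
\]
\end{itemize}
By Lemma~\ref{lem:sym}, each of the following conditions implies (S).
\begin{itemize}
\item[(a)] We have $\rho(u^{-1}B)\le2^d\rho(B)$ for all $B$ and $1/2\le u\le1$.
\item[(b)] We have $d\ge2$, and $k$ is isotropic.
\item[(c)] For some invertible matrix $A$ and some $C$, we have $\rho(e^{-sA}B)\le C\rho(B)$ for all $B$ and $0\le s\le1$.
\end{itemize}
In cases (a) and (b), $C_0$ and $\gamma$ depend only on $d$. Condition (a) holds if $\rho$ has a density, on $\R^d$ or on a subspace, that does not increase along rays. It is preserved by mixtures and by linear changes of variables. In particular, it holds for every mixture of the kernels $\exp(-\|A(x-x')\|_2^2)$, where the matrices $A$ need not be diagonal or invertible.

To state the formula, we put $Q:=[-1,1]^d$ and view the spectrum at unit resolution,
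\[
w(\xi):=\rho(\xi+Q/2),\qquad\xi\in\R^d .
\]
A \emph{cell} is a compact convex set $E=-E\subseteq\R^d$ containing $Q$. A \emph{weighted cover} is an at most countable family of cells $E_j$ with weights $\nu_j>0$. We associate with it
\[
N:=\sum_j\nu_j\one_{E_j}
\qquad\text{and}\qquad
\cost:=\sum_j\nu_j\log\Bigl(e+\frac{|E_j|}{\nu_j}\Bigr).
\]
For $t>0$ we then define, with the convention $0/0:=0$,
\begin{equation}\label{eq:F}
F(t):=\inf_{\text{weighted covers}}\ \Bigl\{\int_{\R^d}\min\Bigl(1,\frac{t^2w(\xi)}{N(\xi)}\Bigr)d\xi+\cost\Bigr\}.
\end{equation}
A function with spectrum in $E$ varies on the scale of the polar body $E^\circ$, and about $|E|$ translates of $E^\circ$ are needed to cover $X$. Thus each cell stands for one decomposition of the domain, and $|E|$ plays the role of $\sigma_1\cdots\sigma_d$. The weights describe how a frequency is shared among the cells containing it. Frequencies at which the minimum in \eqref{eq:F} equals $1$ are handled by finite rank truncation.

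\begin{thm}\label{thm:const}
Let $k$ satisfy (S) and $0<p<2$. Then
\[
K_p\asymp\sup_{t>0}\ t^{-p}F(t)^{1+p/2},
\]
with constants depending only on $d$, $p$, $C_0$, and $\gamma$. In particular, one side is finite if and only if the other is.
\end{thm}

For mixtures of Gaussian kernels the constants depend only on $d$ and $p$, so the estimate is uniform in the bandwidths, their orientations, and the mixing measure. The ball $X$ can be replaced by any bounded set with non-empty interior. Indeed, by the decomposition argument of \cite[Section~3.3]{SF} this changes $\cH(\eps)$ by a factor depending only on the set.

Some assumption such as (S) is needed. For $\rho=(\delta_z+\delta_{-z})/2$ the kernel has rank at most two, so $K_p$ is bounded in $z$. On the other hand, every cell meeting the support of $w$ has volume $\gtrsim\|z\|_2$. This gives $F(t)\gtrsim\min(1,t\sqrt{\log\|z\|_2})$ for large $z$, so the supremum in Theorem~\ref{thm:const} is unbounded in $z$. We do not know a formula for arbitrary spectra.

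The next result shows that $F$ also detects logarithmic factors.

\begin{thm}\label{thm:rate}
Let $k$ satisfy (S), $0<p<2$, and $b\in\R$. Then, with constants that may depend on $k$,
\[
\cH(\eps)\asymp\eps^{-p}\log^b(1/\eps)\ \text{ as }\eps\to0
\qquad\Longleftrightarrow\qquad
F(t)^{1+p/2}\asymp t^p\log^bt\ \text{ as }t\to\infty .
\]
\end{thm}

Both theorems come from estimates for the small ball function of $G$ and its increments,
\[
\varphi(\eps):=-\log\PP\bigl(\|G\|_\infty\le\eps\bigr)
\qquad\text{and}\qquad
\Delta(\eps):=\varphi(\eps)-\varphi(2\eps),
\]
where the norm is taken over $X$. For temperate spectra these estimates match at every radius, without any assumption on the growth of $F$.

\begin{thm}\label{thm:ball}
Let $k$ satisfy (S), and assume that $w(\xi+\eta)\le C_1(1+\|\eta\|_2)^{C_1}w(\xi)$ for all $\xi,\eta\in\R^d$. Put $F^*(\eps):=\sup_{t>0}(F(t)-t\eps)$. Then there is a $C$ depending only on $d$, $C_0$, $\gamma$, and $C_1$ such that
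\[
C^{-1}F^*(C\eps)\le\Delta(\eps)\le C\,F^*(\eps/C),\qquad\eps>0 .
\]
\end{thm}

Since $\varphi(\eps)=\sum_{j\ge0}\Delta(2^j\eps)$, this determines $\varphi$ in the same sense as the characterization in \cite{Mo}, that is, up to constants in the value and in the argument. For the present class of fields, the convex hull in Hilbert space is replaced by convex subsets of $\R^d$.

Let us describe where the methods come from. The upper bound combines the decomposition idea of \cite{SF} with the classical use of truncation and \v Sid\'ak's inequality, as in \cite{DKLL,LL}. The form of \eqref{eq:F} is modeled on majorizing measure bounds and on the theory of random Fourier series \cite{MP}. The lower bound estimates the second moment of an exponential average of a Gaussian field. This is also the central idea of \cite{BNU}, where the moment is controlled by counting dyadic rectangles. Here we construct the test field from a minimizer of a logarithmic version of \eqref{eq:F}. We cancel its low order Hermite terms, in the spirit of Pisier's $K$-convexity estimate \cite{Pi}, and control the remaining terms by an incidence estimate for slabs, Lemma~\ref{lem:geom}. The passage from slabs to convex hulls of random points in that lemma is related to Gressman's work on determinant functionals \cite{Gr}.

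\subsection{Gaussian, Ridge, and Isotropic Kernels}

As a first illustration we evaluate the formula for the kernels of \cite{SF}.

\begin{cor}\label{cor:gauss}
Let $k(x,x')=\exp(-\|A(x-x')\|_2^2)$, where $A\in\R^{d\times d}$ has singular values $\sigma_1,\dots,\sigma_d$. For $0<p<2$ we have, with constants depending only on $d$ and $p$,
\[
K_p\asymp\prod_{i=1}^d\max(1,\sigma_i)^{1-p/2}.
\]
\end{cor}

The next family consists of mixtures of ridge kernels, that is, of kernels of shallow networks whose directions are drawn from a measure $\mu$ on the unit sphere. Recall that $\mu$ is \emph{$D$-regular} if balls of radius $\delta\le1$ centered in its support have measure $\asymp\delta^D$.

\begin{cor}\label{cor:ridge}
Let $0<D<d-1$ and let $\mu$ be a $D$-regular measure on the unit sphere. If $D$ is an integer, assume in addition that for some $\eta>0$ the $\delta$-neighborhoods of all $(D+1)$-dimensional subspaces have $\mu$-measure $\lesssim\delta^\eta$. Let $k_\lambda$ be the Mat\'ern covariance function on $\R$ with spectral density $(1+r^2)^{-\lambda-1/2}$, where $\lambda>0$. Then the kernel $k(x,x')=\int k_\lambda(\ip{x-x'}{v})\,d\mu(v)$ satisfies, as $\eps\to0$,
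\[
\cH(\eps)\asymp\Bigl(\frac{\sqrt{\log(1/\eps)}}{\eps}\Bigr)^p,
\qquad\text{where}\quad\frac1p=\frac12+\frac{\lambda}{D+1}.
\]
\end{cor}

Thus the square root of the logarithm, which \cite{BNU} established for mixed smoothness, occurs for every regular set of directions of non-integer dimension. Our last example shows that all smaller powers occur, too, and already for isotropic kernels.

\begin{cor}\label{cor:iso}
Let $d\ge2$, $s>0$, and $0\le\kappa\le1$. For $i\ge0$ let $V_i$ be the volume of the shell $\{2^i\le\|\xi\|_2\le2^i+2^{i-i^\kappa}\}$, and let $\rho_i$ be the uniform measure of mass $V_i^{-2s}$ on it. Then the kernel with spectral measure $\sum_i\rho_i$ satisfies, as $\eps\to0$,
\[
\cH(\eps)\asymp\Bigl(\frac{\log^{\kappa/2}(1/\eps)}{\eps}\Bigr)^p,
\qquad\text{where}\quad\frac1p=\frac12+s .
\]
\end{cor}

\section{Proofs}\label{sec:proofs}

Unless stated otherwise, constants depend only on $d$, $C_0$, $\gamma$, and, where they occur, on $p$ and $L$. We begin with the standard facts that will be used.

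For a symmetric convex body $E$ we write $\|\cdot\|_E$ for the norm with unit ball $E$, and $[\xi]_E:=\max(1,\|\xi\|_E)$. John's theorem gives $|E|\,|E^\circ|\asymp1$. If $\ell\ne0$ is linear and $h:=\max_E|\ell|$, then
\begin{equation}\label{eq:slab}
|\{\xi\in E:|\ell(\xi)|\le\delta h\}|\le d\,\delta\,|E|,\qquad\delta>0 .
\end{equation}
Indeed, $E\cap\ker\ell$ is the largest of the sections parallel to it, and $E$ contains a double cone over this section that reaches the levels $\ell=\pm h$. By \eqref{eq:slab},
\begin{equation}\label{eq:neg}
\frac1{|E|}\int_E|\ell|^{-a}\lesssim h^{-a},\qquad0<a\le1/2 .
\end{equation}
Applying \eqref{eq:slab} to the functionals with $|\ell|\le1$ on a second symmetric convex body $H$ yields
\begin{equation}\label{eq:incl}
|E\cap H|\ge\delta|E|\quad\Longrightarrow\quad E\subseteq(d/\delta)H .
\end{equation}

The Gaussian correlation inequality \cite{Ro} states that $\PP(A\cap B)\ge\PP(A)\PP(B)$ for closed symmetric convex sets $A,B$ under a centered Gaussian law. For intersections of slabs this is \v Sid\'ak's inequality \cite{Si}. Kuelbs and Li \cite{KL} proved that, for all $\eps,\lambda>0$,
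\begin{equation}\label{eq:KL}
\cH(2\eps/\lambda)\le\varphi(\eps)+\lambda^2/2
\qquad\text{and}\qquad
\varphi(2\eps)\le\log2+\cH\bigl(\eps/\sqrt{2\varphi(\eps)}\bigr).
\end{equation}
These inequalities also hold with a finite set in place of $X$. Finally, by Li and Linde \cite[(1.3)]{LL} we have, for $0<p<2$, $b\in\R$, and $\eps\to0$,
\begin{equation}\label{eq:LL}
\cH(\eps)\asymp\eps^{-p}\log^b(1/\eps)
\quad\Longleftrightarrow\quad
\varphi(\eps)\asymp\bigl(\eps^{-p}\log^b(1/\eps)\bigr)^{2/(2-p)} .
\end{equation}

\subsection{Upper Bounds}

This subsection does not use (S). For $L>d$ we put
\[
\bar w(\xi):=\int(1+\|\xi-\zeta\|_2)^{-L}d\rho(\zeta),
\]
and we define $\bar F$ by \eqref{eq:F} with $\bar w$ in place of $w$.

\begin{lem}\label{lem:upper}
There is a constant $C$ such that $\Delta(\eps)\le Cn$ whenever $t>0$, $n\ge\bar F(t)$, and $\eps\ge Cn/t$.
\end{lem}

\begin{proof}
Fix a smooth $\chi$ with compact support in $(-\pi,\pi)^d$ and $\chi=1$ on $X$. Let $g_z$, $z\in\Z^d$, be the Fourier coefficients of $\chi G$. The Fourier transform of $\chi$ decays rapidly, so the Cauchy--Schwarz inequality gives, for finitely supported $(c_z)$,
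\begin{equation}\label{eq:coef}
\EE\Bigl|\sum_zc_zg_z\Bigr|^2
\lesssim\int\Bigl(\sum_z|c_z|(1+\|z-\zeta\|_2)^{-L}\Bigr)^2d\rho(\zeta)
\lesssim\sum_z|c_z|^2\bar w(z).
\end{equation}
Choose a weighted cover for which the expression defining $\bar F(t)$ is at most $2n$, and put $N':=\sum_j\nu_j\one_{2E_j}$. For $\xi\in z+Q/2$ we have $N(\xi)\le N'(z)$ and $\bar w(\xi)\asymp\bar w(z)$. Hence $Z:=\{z\in\Z^d:t^2\bar w(z)\ge N'(z)\}$ satisfies
\[
\#Z+\sum_{z\notin Z}\frac{t^2\bar w(z)}{N'(z)}\lesssim n .
\]
Consider the real trigonometric polynomials
\[
G_Z(x):=\sum_{z\in Z}g_ze^{i\ip xz}
\qquad\text{and}\qquad
G_j(x):=\sum_{z\in2E_j\setminus Z}\frac{\nu_j}{N'(z)}\,g_ze^{i\ip xz}.
\]
By \eqref{eq:coef}, the numbers $s_j^2:=\sup_x\EE G_j(x)^2$ satisfy $\sum_js_j^2/\nu_j\lesssim n/t^2$. Moreover, $u_j^2:=2\log(e+|E_j|/\nu_j)$ satisfies $\sum_j\nu_ju_j^2\le4n$. Consequently, $r:=2\sum_js_ju_j\lesssim n/t$.

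Bernstein's inequality gives $|G_j(x+y)-G_j(x)|\le\frac12\sup|G_j|$ for $y\in E_j^\circ/4$. Since $[-\pi,\pi]^d$ is covered by $\lesssim|E_j|$ translates of $E_j^\circ/4$, there is a set of $\lesssim|E_j|$ points on which the maximum of $|G_j|$ is at least $\frac12\sup|G_j|$. At each of these points, $|G_j|>s_ju_j$ has probability at most $(e+|E_j|/\nu_j)^{-1}$. By \v Sid\'ak's inequality, the event that $\sup|G_j|\le2s_ju_j$ for all $j$ therefore has probability at least $\exp(-C'\sum_j\nu_j)\ge e^{-2C'n}$. On this event $\sum_jG_j$ converges uniformly, and it has the same Fourier coefficients as $\chi G-G_Z$. Thus
\[
\PP(\|G-G_Z\|_\infty\le r)\ge e^{-2C'n}.
\]
Now let $\eps\ge2r$. The Gaussian vector $G_Z$ lies in a space of dimension $\#Z$, so dilating a set by $5$ increases its probability by at most $5^{\#Z}$. Using the correlation inequality twice, we obtain
\begin{align*}
e^{-2C'n}\,\PP(\|G\|_\infty\le2\eps)
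&\le\PP(\|G_Z\|_\infty\le5\eps/2)\le5^{\#Z}\,\PP(\|G_Z\|_\infty\le\eps/2)\\
&\le5^{\#Z}e^{2C'n}\,\PP(\|G\|_\infty\le\eps).\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:compare}
For all $t>0$ we have
\[
\bar F(t)\lesssim\sum_{z\in\Z^d}\log(e+\|z\|_2)\,F\bigl(t(1+\|z\|_2)^{-L/2}\bigr).
\]
\end{lem}

\begin{proof}
With $t_z:=t(1+\|z\|_2)^{-L/2}$ we have $t^2\bar w(\xi)\lesssim\sum_zt_z^2w(\xi+z)$. For each $z$ choose a weighted cover, with function $N_z$, that attains $F(t_z)$ up to a factor $2$. Replace each of its cells $E$ by $(1+\|z\|_2)E\supseteq E-z$. This multiplies the cost by $\lesssim\log(e+\|z\|_2)$. The union of the resulting covers satisfies $N(\xi)\ge N_z(\xi+z)$ for all $z$. The assertion now follows from the subadditivity of $\min(1,\cdot)$.
\end{proof}

\subsection{A Geometric Estimate}

For the rest of the proof we fix
\[
q:=1+6d/\gamma,\qquad\theta:=\frac1{2q},\qquad m:=\lfloor2d/\gamma\rfloor+1,\qquad\omega(u):=(1+|u|)^{-\gamma}.
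\]
Note that $m\ge d+4$. We work with the smoothed functions
\begin{equation}\label{eq:N}
N(\xi)=\sum_j\nu_j[\xi]_{E_j}^{-\theta},\qquad0<\sum_j\nu_j<\infty,
\end{equation}
where the $E_j$ are cells. Given an integrable $\beta\ge0$ and $\nu>0$, let $\beta_\nu$ be the measure with density $\beta\one_{\{N\ge\nu\}}$. We call $(N,\beta)$ \emph{balanced} if $N\beta\le1$ and
\[
\beta_\nu(E)\le4\log(e+2^d|E|/\nu)\qquad\text{for all cells $E$ and all $\nu>0$}.
\]
In this case the density of $\beta_\nu$ is at most $1/\nu$, and hence
\begin{equation}\label{eq:growth}
\beta_\nu(E)\lesssim\log(1+|E|/\nu).
\end{equation}
Throughout this subsection $(N,\beta)$ is balanced, and
\[
T(x):=\int\omega(\ip x\xi)\beta(\xi)\,d\xi,\qquad
A(x):=\int\omega(\ip x\xi)N(\xi)^2\beta(\xi)\,d\xi .
\]
The first lemma shows that a single point of a cell controls $A$ on the polar of that cell.

\begin{lem}\label{lem:polar}
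Let $H$ be a cell containing a point $\xi_0$ with $N(\xi_0)\le2\nu$, and put $y:=|H|/\nu$. Then
\[
\int_{(d+2)H^\circ}A(x)\,dx\lesssim\nu\,y^{-1}(1+y)^{1/4}.
\]
\end{lem}

\begin{proof}
For a cell $E$ choose a linear $\ell$ with $|\ell|\le\|\cdot\|_E$ and $\ell(\xi_0)=\|\xi_0\|_E$. By \eqref{eq:neg} and $[\,\cdot\,]_E\ge1$, the average of $[\xi]_E^{-1/2}$ over $H$ is $\lesssim[\xi_0]_E^{-1/2}$. Since $\theta q=1/2$, Minkowski's inequality applied to \eqref{eq:N} gives
\[
\Bigl(\frac1{|H|}\int_HN^q\Bigr)^{1/q}\lesssim N(\xi_0)\le2\nu .
\]
Let $R:=(1+y)^{1/(q-1)}$. Using $N\beta\le1$ we get
\[
\int_{H\cap\{N>R\nu\}}N^2\beta\le(R\nu)^{1-q}\int_HN^q\lesssim\nu^2yR^{1-q}\le\nu^2,
\]
while \eqref{eq:growth} yields
\[
\int_{H\cap\{N\le R\nu\}}N^2\beta\le\sum_{i\ge0}(2^{-i}R\nu)^2\beta_{2^{-i-1}R\nu}(H)\lesssim R^2\nu^2\log(2+y).
\]
Since $3/(q-1)=\gamma/(2d)$, we conclude that $\int_HN^2\beta\lesssim\nu^2(1+y)^{\gamma/(2d)}$. The same bound applies to the cells $2^iH$, and so
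\[
\int[\xi]_H^{-\gamma}N^2\beta\,d\xi\lesssim\nu^2\sum_{i\ge0}2^{-i\gamma}(1+2^{id}y)^{\gamma/(2d)}\lesssim\nu^2(1+y)^{1/4}.
\]
Finally, \eqref{eq:neg} shows that $\int_{(d+2)H^\circ}\omega(\ip x\xi)\,dx\lesssim|H^\circ|\,[\xi]_H^{-\gamma}$, and $|H^\circ|\lesssim1/(\nu y)$.
\end{proof}

For a tuple $\boldsymbol\xi=(\xi_0,\dots,\xi_d)$ we define the cell $H(\boldsymbol\xi):=Q+\sum_{i=0}^d[-\xi_i,\xi_i]$. The point of the next lemma is that its bound is only linear in the total mass of $\beta_\nu$.

\begin{lem}\label{lem:tuples}
For all $\nu,y,\mu>0$ we have
\[
\beta_\nu^{\otimes(d+1)}\bigl\{\boldsymbol\xi:|H(\boldsymbol\xi)|\le y\nu,\ \beta_\nu(H(\boldsymbol\xi))\ge\mu\bigr\}
\lesssim\frac{\beta_\nu(\R^d)}{\mu}\log^{d+1}(2+y+1/\mu).
\]
\end{lem}

\begin{proof}
As long as possible, choose cells $D_1,D_2,\dots$ with $|D_i|\le y\nu$ and $\beta_\nu(D_i\setminus\bigcup_{l<i}D_l)\ge\mu/2$. This stops after at most $2\beta_\nu(\R^d)/\mu$ steps. Let $H$ be any cell with $|H|\le y\nu$ and $\beta_\nu(H)\ge\mu$. Since $H$ cannot be added to the list,
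\begin{equation}\label{eq:greedy}
\sum_i\beta_\nu(D_i\cap H)>\mu/2 .
\end{equation}
For $j\ge0$ let $I_j$ be the set of $i$ with $2^{-j-1}y\nu<|D_i\cap H|\le2^{-j}y\nu$. For $i\in I_j$, \eqref{eq:incl} gives both $D_i\subseteq d2^{j+1}H$ and $H\subseteq d2^{j+1}D_i$. By the first inclusion and \eqref{eq:growth},
\[
\#I_j\cdot\mu/2\le\beta_\nu(d2^{j+1}H)\lesssim j+\log(2+y).
\]
As the density of $\beta_\nu$ is at most $1/\nu$, it follows that
\[
\sum_{j\ge J}\sum_{i\in I_j}\beta_\nu(D_i\cap H)\lesssim\mu^{-1}y\,2^{-J}\bigl(J+\log(2+y)\bigr).
\]
The left-hand side is therefore below $\mu/2$ for an integer $J\asymp\log(2+y+1/\mu)$ that does not depend on $H$. By \eqref{eq:greedy} some $I_j$ with $j<J$ is non-empty, so $H\subseteq d2^JD_i$ for some $i$. Hence every tuple in question lies in one of the sets $(d2^JD_i)^{d+1}$. By \eqref{eq:growth}, each of these has measure $\lesssim J^{d+1}$.
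\end{proof}

\begin{lem}\label{lem:geom}
There is a constant $c>0$ such that
\[
\int_{Q^\circ}A(x)\,T(x)^me^{cT(x)}\,dx\lesssim\int N\beta .
\]
\end{lem}

\begin{proof}
Let $\Sigma_x:=\{\xi:|\ip x\xi|\le1\}$ and $S(x):=\int_{\Sigma_x}\beta$. Then
\[
T(x)\le2\sum_{i\ge0}2^{-i\gamma}S(2^{-i}x)\le C\max_{i\ge0}2^{-i\gamma/2}S(2^{-i}x),
\]
and $A(x)\le A(2^{-i}x)$. The integrand is thus $\lesssim\sum_i2^{-i\gamma m/2}(AS^me^{CcS})(2^{-i}x)$. Since $\gamma m/2>d$, a change of variables shows that it suffices to prove the lemma with $S$ in place of $T$.

Fix $x\in Q^\circ$ with $S:=S(x)>0$. Let $\nu(\xi)\in2^{\Z}$ be defined by $\nu(\xi)\le N(\xi)<2\nu(\xi)$, and let $\nu_*$ be the largest $\nu\in2^\Z$ with $\beta_\nu(\Sigma_x)\ge S/2$. The points $\xi_0\in\Sigma_x$ with $\nu(\xi_0)\le\nu_*$ have $\beta$-mass at least $S/2$. Fix such a point and put $\nu:=\nu(\xi_0)$, so that $\beta_\nu(\Sigma_x)\ge S/2$.

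Any $d+1$ vectors in $\R^d$ satisfy a non-trivial linear relation. Dividing by its largest coefficient, we see that one of them is a combination of the others with coefficients in $[-1,1]$. Let $\xi_1,\dots,\xi_d$ be drawn independently from the normalized restriction of $\beta_\nu$ to $\Sigma_x$. By exchangeability, the expected measure of $\sum_{i=1}^d[-\xi_i,\xi_i]$ under this distribution is at least $1/(d+1)$. With probability at least $1/(2d+2)$ we therefore have $\beta_\nu(H(\boldsymbol\xi))\ge S/(4d+4)$.

Put $f(\mu):=\mu^{m-d-1}e^{(4d+4)c\mu}$. Since $f$ is increasing, we have shown that
\[
S(x)^me^{cS(x)}\lesssim\sum_{\nu\in2^\Z}\int\one_{\{\nu(\xi_0)=\nu\}}\one_{\{\xi_0,\dots,\xi_d\in\Sigma_x\}}\,f\bigl(\beta_\nu(H(\boldsymbol\xi))\bigr)\,d\beta_\nu^{\otimes(d+1)}(\boldsymbol\xi).
\]
If $x\in Q^\circ$ and $\xi_0,\dots,\xi_d\in\Sigma_x$, then $x\in(d+2)H(\boldsymbol\xi)^\circ$. We multiply by $A(x)$, integrate over $Q^\circ$, and apply Lemma~\ref{lem:polar}. Then we group the tuples according to the numbers $y,\mu\in2^\Z$ with
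\[
y/2<|H(\boldsymbol\xi)|/\nu\le y
\qquad\text{and}\qquad
\mu\le\beta_\nu(H(\boldsymbol\xi))<2\mu .
\]
By \eqref{eq:growth} only pairs with $\mu\lesssim\log(1+y)$ occur. For small $c$ we thus have $f(2\mu)\lesssim\mu^{m-d-1}(1+y)^{1/4}$. Lemma~\ref{lem:tuples} now gives
\[
\int_{Q^\circ}AS^me^{cS}\lesssim\sum_{\nu\in2^\Z}\nu\beta_\nu(\R^d)
\sum_{\substack{y,\mu\in2^\Z\\ \mu\lesssim\log(1+y)}}\frac{(1+y)^{1/2}}{y}\,\mu^{m-d-2}\log^{d+1}(2+y+1/\mu).
\]
The inner sum converges because $m-d-2\ge2$. Finally, $\sum_\nu\nu\beta_\nu(\R^d)\le2\int N\beta$.
\end{proof}

\subsection{Lower Bounds and Proofs of the Theorems}

Let $\kappa_0,\dots,\kappa_{m-1}\in\R$ solve the Vandermonde system $\sum_l\kappa_ll^j=\one_{\{j=1\}}$ for $0\le j<m$, where $0^0:=1$. We put
\[
\Psi(u):=\sum_{l,l'}\kappa_l\kappa_{l'}e^{ll'u}=u+\Psi_1(u),
\qquad
\Psi_1(u)=\sum_{j\ge m}\Bigl(\sum_l\kappa_ll^j\Bigr)^2\frac{u^j}{j!}.
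\]
The Taylor coefficients of $\Psi_1$ are non-negative, and $|\Psi_1(u)|\lesssim|u|^me^{m^2|u|}$.

\begin{lem}\label{lem:test}
Let $\Phi$ and $\Theta$ be continuous maps from $X$ into a separable real Hilbert space such that $k(x,x')-\ip{\Phi(x)}{\Phi(x')}$ is positive semidefinite. Let $\chi$ be a probability density on $X$ and
\[
V:=\iint\ip{\Phi(x)}{\Phi(x')}\,\Psi\bigl(\ip{\Theta(x)}{\Theta(x')}\bigr)\chi(x)\chi(x')\,dx\,dx'.
\]
Then for all $\eps>0$ we have
\[
\int\ip{\Phi(x)}{\Theta(x)}\chi(x)\,dx\lesssim\eps+\sqrt{\Delta(\eps)V}.
\]
\end{lem}

\begin{proof}
By projecting and passing to the limit, we may assume that the Hilbert space is $\R^n$. Let $g$ be standard Gaussian in $\R^n$ and $\Delta:=\Delta(\eps)$. We first construct a random vector $Y=Y(g)$ with
\begin{equation}\label{eq:coupling}
\|\ip Y\Phi\|_\infty\le4\eps
\qquad\text{and}\qquad
\EE\|g-Y\|_2^2\le4\Delta .
\end{equation}
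The field $G$ has the law of $\ip g\Phi+G'$, where $G'$ is a continuous Gaussian field independent of $g$. Conditioning on $G'$, we find an $h\in C(X)$ such that $P(u):=\PP(\|\ip g\Phi+h\|_\infty\le u)$ satisfies $0<P(2\eps)\le e^\Delta P(\eps)$. Since $P$ is log-concave, this implies
\[
P(2\eps+4\delta\eps)\le e^{4\delta\Delta}P(2\eps),\qquad\delta>0 .
\]
Let $B:=\{z:\|\ip z\Phi+h\|_\infty\le2\eps\}$. Let $z_0\in B$ be the mean of $g$ conditioned on $B$, and let $v$ be the trace of its conditional covariance. The map $z\mapsto z+\delta(z-z_0)$ sends $B$ into the corresponding set of level $2\eps+4\delta\eps$. A change of variables and Jensen's inequality therefore give
\[
P(2\eps+4\delta\eps)\ge P(2\eps)\,(1+\delta)^ne^{-(\delta+\delta^2/2)v}.
\]
Comparing both bounds and letting $\delta\to0$, we obtain $n-v\le4\Delta$.

By Caffarelli's contraction theorem \cite{Ca}, the standard Gaussian law conditioned on the convex set $B$ is the law of $M(g)$, where $M$ is the $1$-Lipschitz gradient of a convex function. Such a map satisfies $\ip{M(z)-M(z')}{z-z'}\ge\|M(z)-M(z')\|_2^2$, see \cite{BH}. Put $Y:=M(g)-z_0$. Inserting independent copies of $g$ for $z$ and $z'$ yields $\EE\ip gY\ge v$. Hence $\EE\|g-Y\|_2^2\le n+v-2v\le4\Delta$. Since $M(g),z_0\in B$, this proves \eqref{eq:coupling}.

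Now let
\[
f(x):=\sum_l\kappa_l\exp\bigl(l\ip g{\Theta(x)}-l^2\|\Theta(x)\|_2^2/2\bigr)
\qquad\text{and}\qquad
Z:=\int\Phi f\chi\,dx .
\]
The Gaussian moment generating function gives
\[
\EE|f(x)|\le\sum_l|\kappa_l|,\qquad
\EE f(x)g=\Theta(x),\qquad
\EE f(x)f(x')=\Psi\bigl(\ip{\Theta(x)}{\Theta(x')}\bigr).
\]
In particular $\EE\|Z\|_2^2=V$, and \eqref{eq:coupling} yields
\[
\int\ip\Phi\Theta\chi\,dx=\EE\ip gZ=\EE\ip YZ+\EE\ip{g-Y}Z\le4\eps\sum_l|\kappa_l|+2\sqrt{\Delta V}.\qedhere
\]
\end{proof}

The next lemma is the only place where (S) is used.

\begin{lem}\label{lem:balanced}
Assume (S). Let $t>0$, and let $(N,\beta)$ be balanced with $\beta$ even and $N^2\beta\le t^2w$. Then for all $\eps>0$ we have
\[
\int N\beta\lesssim t\eps+\Delta(\eps).
\]
\end{lem}

\begin{proof}
We may assume that $P:=\int N\beta>0$. We write $\hat f(x):=\int f(\xi)e^{i\ip x\xi}d\xi$ and $\tau(\xi):=(1+\|\xi\|_2)^{-d-1}$, and we note that $\tau*\tau\lesssim\tau$. If $w(\xi)>0$, let $\rho_\xi$ be the normalized restriction of $\rho$ to $\xi+Q/2$. For integrable $f\ge0$ that vanish on $\{w=0\}$ we define
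\[
\Pi f(z):=\iint f(\xi)\,\PP(z\in U\zeta+Q/2)\,d\rho_\xi(\zeta)\,d\xi .
\]
The operator $\Pi$ is positive and preserves integrals and evenness. Moreover,
\begin{equation}\label{eq:Pi}
\Pi w\le C_0w,\qquad
\sup\Pi f\lesssim\sup f,\qquad
\Pi f\lesssim\tau*\Pi f .
\end{equation}
The first bound follows from the first inequality in (S). For the second, note that for given $z$ and $U$ only points $\xi\in U^{-1}(z+Q/2)+Q/2$ contribute, and this set has bounded volume. The third holds because $\Pi f$ is the convolution of a positive measure with $\one_{Q/2}$. For $x\in Q^\circ$ and $\zeta\in\xi+Q/2$ we have $|\ip x{\zeta-\xi}|\le1/2$. The second inequality in (S) therefore gives
\begin{equation}\label{eq:decay}
|\widehat{\Pi f}(x)|\lesssim\int\omega(\ip x\xi)f(\xi)\,d\xi,\qquad x\in Q^\circ .
\end{equation}

We define even functions $b>0$ and $a\ge0$ by
\[
b^2:=c_1\,\tau*\Pi\beta
\qquad\text{and}\qquad
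a:=c_2\,\frac{\Pi(N\beta)}{t\,b},
\]
and we put $\Gamma:=\widehat{b^2}$. By \eqref{eq:decay} we can fix $c_1>0$ such that $m^2|\Gamma|\le cT$ on $Q^\circ$, where $c$ is the constant of Lemma~\ref{lem:geom}. The Cauchy--Schwarz inequality gives $(\Pi(N\beta))^2\le\Pi(N^2\beta)\,\Pi\beta$. By \eqref{eq:Pi} we can thus fix $c_2>0$ such that
\begin{equation}\label{eq:a}
a^2\le\frac{\Pi(N^2\beta)}{C_0t^2}\le w .
\end{equation}

We work in the real Hilbert space of all $f\in L_2(\R^d;\mathbb C)$ with $f(-\xi)=\overline{f(\xi)}$. Let $v_\xi(x):=\int e^{i\ip x{\zeta-\xi}}d\rho_\xi(\zeta)$ if $w(\xi)>0$, let $v_\xi:=1$ otherwise, and put
\[
\Phi(x)(\xi):=a(\xi)v_\xi(x)e^{i\ip x\xi},\qquad
\Theta(x)(\xi):=b(\xi)e^{i\ip x\xi}.
\]
For finitely many $x_l\in X$ and $\lambda_l\in\R$, Jensen's inequality and $a^2\le w$ give
\[
\Bigl\|\sum_l\lambda_l\Phi(x_l)\Bigr\|^2
\le\int\!\!\int_{\xi+Q/2}\Bigl|\sum_l\lambda_le^{i\ip{x_l}\zeta}\Bigr|^2d\rho(\zeta)\,d\xi
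=\sum_{l,l'}\lambda_l\lambda_{l'}k(x_l,x_{l'}).
\]
Hence Lemma~\ref{lem:test} applies. We use it with a fixed smooth density $\chi$ supported in $Q^\circ\subseteq X$. Since $\operatorname{Re}v_\xi\ge\cos(1/2)$ on $Q^\circ$,
\begin{equation}\label{eq:gain}
\int\ip\Phi\Theta\chi\,dx\gtrsim\int ab\gtrsim P/t .
\end{equation}

It remains to bound $V$. As $\Psi_1$ has non-negative coefficients, we have $\Psi_1(\Gamma)=\hat\psi$ for an even integrable $\psi\ge0$. All partial derivatives of $v_\xi$ are bounded by $1$, so $|\widehat{\chi v_\xi}|^2\lesssim\tau$ uniformly in $\xi$. Consequently,
\[
V=\iint a^2(\xi)\,(b^2+\psi)(\xi')\,|\widehat{\chi v_\xi}(\xi+\xi')|^2\,d\xi'd\xi
\lesssim\int a^2\,(\tau*b^2)+\int a^2\,(\tau*\psi).
\]
We have $\tau*b^2\lesssim b^2$, and $\Pi(N\beta)\lesssim1$ by \eqref{eq:Pi}. The first term is therefore
\[
\lesssim t^{-2}\int(\Pi(N\beta))^2\lesssim P/t^2 .
\]
For the second term, fix an even real Schwartz function $h\ne0$ with $\hat h$ supported in $Q^\circ/2$. Then $\tau_1:=\tau*h^2\gtrsim\tau$, and $\hat\tau_1$ is bounded and supported in $Q^\circ$. By \eqref{eq:a}, Parseval's formula, \eqref{eq:decay}, and Lemma~\ref{lem:geom},
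\begin{align*}
t^2\int a^2\,(\tau*\psi)
&\lesssim\int\Pi(N^2\beta)\,(\tau_1*\psi)
\lesssim\int_{Q^\circ}A\,|\Psi_1(\Gamma)|\\
&\lesssim\int_{Q^\circ}A\,T^me^{cT}\lesssim P .
\end{align*}
Thus $V\lesssim P/t^2$. Together with \eqref{eq:gain}, Lemma~\ref{lem:test} gives $P\lesssim t\eps+\sqrt{\Delta(\eps)P}$, which implies the assertion.
\end{proof}

We now obtain a balanced pair from the optimality conditions of a minimization problem.

\begin{lem}\label{lem:lower}
If (S) holds, then $F(t)\lesssim t\eps+\Delta(\eps)$ for all $t,\eps>0$.
\end{lem}

\begin{proof}
Let $E_1,E_2,\dots$ be the cells that are polytopes with vertices in $\Z^d$. Only finitely many of them have volume below a given bound. Every cell $E$ satisfies $E\subseteq E_j\subseteq2E$ for some $j$, namely for the convex hull of $(E+Q)\cap\Z^d$. For a summable sequence $\nu_j\ge0$ we define $N$ by the sum in \eqref{eq:N} and the cost as before, where zero weights cost nothing. If the cost is at most $M$, then $\sum_j\nu_j\le M$ and
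\[
\sum_{j:|E_j|>V}\nu_j\le\frac{M}{\log(e+V/M)},\qquad V>0 .
\]
Hence the sequences of cost at most $M$ form a compact subset of $\ell_1$. Moreover, convergence in $\ell_1$ implies uniform convergence of $N$.

Let $R$ be so large that $w_R:=w\one_{RQ}$ has positive integral. By compactness and Fatou's lemma, the functional
\[
\int\log\Bigl(1+\frac{t^2w_R}{N}\Bigr)d\xi+\cost
\]
has a minimizer, and the minimizer is not the zero sequence. For this minimizer we put
\[
\beta:=\frac{t^2w_R}{N(N+t^2w_R)},
\]
which is minus the derivative of the integrand with respect to $N$. Clearly $\beta$ is even and integrable, $N\beta\le1$, and $N^2\beta\le t^2w$.

Given a cell $E$ and $\nu>0$, choose $j$ with $E\subseteq E_j\subseteq2E$ and increase $\nu_j$ by $\nu$. The cost of a cell is subadditive in its weight, so the total cost grows by at most $\nu\log(e+2^d|E|/\nu)$. The integrand does not increase anywhere. On $E\cap\{N\ge\nu\}$ the function $N$ grows by $\nu$ and at most doubles, so there the integrand drops by at least $\nu\beta/4$. Minimality now shows that $(N,\beta)$ is balanced.

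Next, we multiply all weights by $\lambda$ and differentiate at $\lambda=1$. With $u_j:=\log(e+|E_j|/\nu_j)\ge1$ this gives
\[
\int N\beta=\sum_{j:\nu_j>0}\nu_j\bigl(u_j-1+e^{1-u_j}\bigr)\ge\tfrac12\cost .
\]
In addition, $\min(1,t^2w_R/N)\le2N\beta$. By Lemma~\ref{lem:balanced} we conclude that
\[
\int\min\Bigl(1,\frac{t^2w_R}{N}\Bigr)d\xi+\cost\le4\int N\beta\lesssim t\eps+\Delta(\eps),
\]
uniformly in $R$. Letting $R\to\infty$, compactness and Fatou's lemma yield a sequence $(\nu_j)$ for which the same bound holds with $w$ in place of $w_R$. Finally,
\[
[\xi]_E^{-\theta}\le\sum_{i\ge0}2^{\theta(1-i)}\one_{2^iE}(\xi).
\]
The cells $2^iE_j$ with weights $2^{\theta(1-i)}\nu_j$ therefore form a weighted cover whose function dominates $N$. Its cost is larger by at most a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Put $a:=2p/(2+p)$ and $\alpha:=2p/(2-p)=a/(1-a)$. The supremum in the theorem equals $(\sup_tt^{-a}F(t))^{1+p/2}$. Both sides are positive, and replacing $k$ by $\lambda^2k$ multiplies both by $\lambda^p$. It thus suffices to show that each side is $\lesssim1$ if the other equals $1$.

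Assume that $F(t)\le t^a$ for all $t$. Lemma~\ref{lem:compare} with $L:=2(d+1)/a$ gives $\bar F(t)\lesssim t^a$. Lemma~\ref{lem:upper} then yields $\Delta(\eps)\lesssim\eps^{-\alpha}$ for all $\eps$, and summing over dyadic radii gives $\varphi(\eps)\lesssim\eps^{-\alpha}$. For $\delta>0$, the first inequality in \eqref{eq:KL} with $\lambda=\delta^{-p/2}$ and $\eps=\delta\lambda/2$ shows $\cH(\delta)\lesssim\delta^{-p}$.

Conversely, assume that $K_p=1$. Let $\varphi_Y$ be the small ball function on a finite set $Y\subseteq X$. It grows logarithmically, so $M:=\sup_{\eps\le1}\eps^\alpha\varphi_Y(\eps)$ is finite. Restriction to $Y$ does not increase covering numbers, and $p+p\alpha/2=\alpha$. The second inequality in \eqref{eq:KL} therefore gives $M\lesssim1+M^{p/2}$, that is, $M\lesssim1$. Letting $Y$ increase to a dense set, we obtain $\varphi(\eps)\lesssim\eps^{-\alpha}$ for $\eps\le1$. Since $\cH(\eps)\ge\log2$ for $\eps^2<k(0,0)$, we have $k(0,0)\lesssim1$. Together with $\varphi(1)\lesssim1$, the Gaussian isoperimetric inequality extends the bound on $\varphi$ to $\eps\ge1$. Now Lemma~\ref{lem:lower} with $\eps=t^{a-1}$ gives $F(t)\lesssim t^a$.
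\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here the constants may depend on $k$ and $b$. We keep $a=2p/(2+p)$ and put
\[
f(\eps):=\bigl(\eps^{-p}\log^b(1/\eps)\bigr)^{2/(2-p)},\qquad
h(t):=\bigl(t^p\log^bt\bigr)^{2/(2+p)},\qquad
\eps_t:=h(t)/t .
\]
Then $f(\eps_t)\asymp h(t)$ for large $t$. By \eqref{eq:LL} we have to show that $\varphi\asymp f$ near $0$ if and only if $F\asymp h$ near $\infty$.

Lemma~\ref{lem:lower} and the Gaussian tail of $\|G\|_\infty$ imply $F(u)\lesssim u^a$ on bounded intervals. If $F\lesssim h$ near $\infty$, we thus have
\begin{equation}\label{eq:potter}
F(t/\lambda)\lesssim\lambda^{-a/2}h(t)\qquad\text{for large $t$ and all $\lambda\ge1$}.
\end{equation}
We fix $L:=4(d+1)/a$.

Assume that $F\asymp h$. Then \eqref{eq:potter} and Lemma~\ref{lem:compare} give $\bar F\lesssim h$. Lemma~\ref{lem:upper} yields $\Delta\lesssim f$, and hence $\varphi\lesssim f$. On the other hand, Lemma~\ref{lem:lower} gives $\Delta(c\eps_t)\gtrsim h(t)$ for a small constant $c$, and hence $\varphi\gtrsim f$.

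Assume that $\varphi\asymp f$. Lemma~\ref{lem:lower} with $\eps=\eps_t$ gives $F\lesssim h$. For a sufficiently large fixed $J$ and all large $t$,
\[
\sum_{j=0}^{J-1}\Delta(2^j\eps_t)=\varphi(\eps_t)-\varphi(2^J\eps_t)\gtrsim h(t).
\]
By Lemma~\ref{lem:upper} this excludes $\bar F(t)\le c\,h(t)$ for a small constant $c$. By \eqref{eq:potter}, the terms of the sum in Lemma~\ref{lem:compare} outside a suitable fixed finite set contribute an arbitrarily small multiple of $h(t)$. The remaining terms are $\lesssim F(t)$, since $F$ is non-decreasing. Hence $F\gtrsim h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
The lower bound is a reformulation of Lemma~\ref{lem:lower}, and it shows that $F^*$ is finite. For $L:=C_1+d+1$ the assumption on $w$ gives $\bar w\lesssim w$, and so $\bar F\lesssim F$. For every $t>F^*(\eps)/\eps$ we have $F(t)\le F^*(\eps)+t\eps\le2t\eps$. Lemma~\ref{lem:upper} thus yields $\Delta(C\eps)\le Ct\eps$ for a suitable $C$. It remains to let $t\to F^*(\eps)/\eps$.
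\end{proof}

\subsection{Gaussian, Ridge, and Isotropic Kernels}

\begin{lem}\label{lem:sym}
Each of the conditions (a), (b), and (c) implies (S). In cases (a) and (b) the constants depend only on $d$.
\end{lem}

\begin{proof}
Since characteristic functions are bounded by $1$, a decay exponent can always be decreased. In case (a) let $U=uI$ with $u$ uniform on $[1/2,1]$, which gives the decay $4|\ip x\xi|^{-1}$. In case (b) let $U$ be a uniformly distributed rotation. The Fourier transform of the spherical measure gives the decay $\lesssim(\|x\|_2\|\xi\|_2)^{-1/2}$.

In case (c) let $U=e^{sA}$ with $s$ uniform on $[0,1]$. The phase $f(s):=\ip x{e^{sA}\xi}$ solves the differential equation given by the characteristic polynomial of $A$, whose constant term is not zero. On the space of solutions, $\max_{1\le j\le d}|f^{(j)}(s)|$ is therefore a norm. It is equivalent to $M:=\|f\|_{C^{d+1}[0,1]}$, uniformly in $s$. So $[0,1]$ splits into a bounded number of intervals, on each of which $|f^{(j)}|\gtrsim M$ for some $1\le j\le d$. Integration by parts for $j=1$ and van der Corput's lemma \cite[Chapter~VIII]{St} for $j\ge2$ bound the integral of $e^{if}$ over such an interval by $\lesssim M^{-1/j}$. Since $M\ge|\ip x\xi|$, we obtain the decay exponent $1/d$.
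\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $E:=Q+A^{\top}B_2^d$, so that $V:=|E|\asymp\prod_i\max(1,\sigma_i)$. The measure $\rho$ is Gaussian with covariance $2A^\top A$. Hence $\int w=1$, $w\lesssim1/V$, and the mass of $w$ outside $2^iE$ is $\lesssim\exp(-c4^i)$. Let $a:=2p/(2+p)$, and give the cell $2^iE$ the weight $2^{-i}\min(t,V)$ for $i\ge0$. For $t\le V$ this yields
\[
F(t)\lesssim t\log(eV/t)\lesssim V(t/V)^a .
\]
For $t\ge V$ it yields, using $\min(u,v)\le u^{1-a/2}v^{a/2}$,
\[
F(t)\lesssim V+\sum_{i\ge0}\min\bigl(2^{id}V,\ 2^ie^{-c4^{i-1}}t^2/V\bigr)\lesssim V(t/V)^a .
\]
Conversely, a cover of cost at most $V$ has $N\le V$, so $\min(1,V^2w/N)\gtrsim Vw$. Hence $F(V)\gtrsim V$, and Theorem~\ref{thm:const} gives the assertion.
\end{proof}

The other two corollaries follow from a common criterion, in which the constants may depend on $k$.

\begin{lem}\label{lem:criterion}
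Let $k$ satisfy (S), $s>0$, $0\le\kappa\le1$, and $\ell_i:=(i+1)^\kappa$. Let $V_i>0$ satisfy $\log(V_{i+1}/V_i)\asymp1$ for large $i$. Assume that $\rho=\sum_{i\ge0}\rho_i$ and that, for some $c,C>0$, the functions $w_i:=\rho_i(\cdot+Q/2)$ have the following properties.
\begin{enumerate}
\item[(i)] We have $\int w_i\asymp V_i^{-2s}$ and $w_i\lesssim V_i^{-1-2s}$.
\item[(ii)] The support of $w_i$ has volume $\lesssim V_i$ and lies in a cell $E_i$ with $|E_i|\le V_ie^{C\ell_i}$.
\item[(iii)] Every cell $E$ with $|E|\le V_ie^{c\ell_i}$ satisfies $\rho_i(E)\lesssim\rho_i(\R^d)/\ell_i$.
\end{enumerate}
Then $\cH(\eps)\asymp(\eps^{-1}\log^{\kappa/2}(1/\eps))^p$ as $\eps\to0$, where $1/p=1/2+s$.
\end{lem}

\begin{proof}
Let $t_i:=V_i^{1+s}\ell_i^{-1/2}$. Since $F$ is monotone and $2p/(2+p)=1/(1+s)$, by Theorem~\ref{thm:rate} it suffices to show that $F(t_i)\asymp V_i$ for large $i$.

For the upper bound, give $E_j$ the weight $\nu_j:=V_i\ell_i^{-1}(V_i/V_j)^s$ for $j\ge i$. Then $\log(e+|E_j|/\nu_j)\lesssim\ell_i(1+j-i)$, so the cost is $\lesssim V_i$. The integral in \eqref{eq:F} is
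\[
\lesssim\sum_{j<i}V_j+\sum_{j\ge i}t_i^2V_j^{-2s}/\nu_j\lesssim V_i .
\]

For the lower bound, consider any weighted cover of cost at most $V_i$, and let $f:=w_i/\int w_i$. Let $E$ be one of its cells, with weight $\nu\le V_i$. If $|2E|\le V_ie^{c\ell_i}$, then $\int_Ef\le\rho_i(2E)/\rho_i(\R^d)\lesssim1/\ell_i$. Otherwise $\log(e+|E|/\nu)\gtrsim\ell_i$. Summing over the cells gives $\int Nf\lesssim V_i/\ell_i$. Hence $N\lesssim V_i/\ell_i$ on a set that carries at least half of the mass of $f$. On this set, (i) gives $\min(1,t_i^2w/N)\gtrsim V_if$, so the integral in \eqref{eq:F} is $\gtrsim V_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
The measure $\rho$ is the image of $(1+r^2)^{-\lambda-1/2}dr\,d\mu(v)$ under $(r,v)\mapsto rv$. Thus $k$ is H\"older continuous and satisfies (a). Let $\rho_0$ be the part of $\rho$ with $|r|\le1$ and, for $i\ge1$, let $\rho_i$ be the part with $2^{i-1}<|r|\le2^i$. Put $V_i:=2^{i(D+1)}$, $s:=\lambda/(D+1)$, and $\kappa:=1$. By $D$-regularity, balls of radius $2^{-i}$ have $\mu$-measure $\lesssim2^{-iD}$, and the support of $\mu$ is covered by $\lesssim2^{iD}$ of them. This gives (i) and (ii).

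Let $j:=\lfloor D\rfloor+1\le d-1$. The $\delta$-neighborhood of every $j$-dimensional subspace has $\mu$-measure $\lesssim\delta^\eta$. For integer $D$ this was assumed. Otherwise it holds with $\eta=D-\lfloor D\rfloor$, as one sees by covering the unit sphere of the subspace with $\lesssim\delta^{-\lfloor D\rfloor}$ balls of radius $\delta$. By John's theorem, a cell $E$ lies in an ellipsoid of comparable volume whose semi-axes are at least $1$. It therefore lies within distance $\lesssim|E|^{1/(j+1)}$ of a $j$-dimensional subspace, and so
\[
\rho_i(E)\lesssim\rho_i(\R^d)\bigl(2^{-i}|E|^{1/(j+1)}\bigr)^\eta .
\]
Since $j+1>D+1$, this implies (iii) for small $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
The kernel is H\"older continuous and satisfies (b). We have $V_i\asymp2^{id-i^\kappa}$ and $\log(V_{i+1}/V_i)\asymp1$ for large $i$, and every shell has thickness $\gtrsim1$. Hence (i) and (ii) hold, with balls as the cells $E_i$. By John's theorem, a cell $E$ lies in a centered slab of width $\lesssim|E|^{1/d}$. Consequently $\rho_i(E)\lesssim2^{-i}|E|^{1/d}\rho_i(\R^d)$, which gives (iii) for small $c$.
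\end{proof}

\end{document}
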